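# Preparation-Complexity Limits of Adaptive Quantum Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting $n$ adaptively chosen Pauli observables of an $n$-qubit state can require order $\sqrt n$ copies. The states known to force this cost are specified by about $n^{3/2}$ random bits. We ask whether states with substantially shorter descriptions can be equally hard, and show that they cannot. Suppose the state belongs to a known family of at most $e^p$ states, in any finite dimension. Then $M$ adaptively chosen observables of norm at most one can all be predicted to fixed accuracy, with probability at least $2/3$, from $O((1+p)^{1/3}\log^{8/3}(M+1))$ copies. Neither the states nor the observables need commute. The mechanism uses collective measurements and unrestricted computation, and the exponent $1/3$ is optimal. At fixed accuracy and up to logarithmic factors, states prepared by $G$ two-qubit gates have copy complexity $\min\{\sqrt M,\sqrt n,G^{1/3}\}$. Matrix product states of any fixed bond dimension $\chi\ge2$ have copy complexity $\min\{\sqrt M,n^{1/3}\}$. So do thermal states of chains with bounded three-site interactions at inverse temperature between $3\ln n$ and $n$. Commuting Pauli queries attain all the lower bounds.

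---

*Introduction*—Reconstructing a pure state prepared by $G$ gates takes roughly $G$ copies [1]. Predicting its expectation values can be much cheaper. For a list of $M$ bounded observables given in advance, a number of copies polylogarithmic in $M$ suffices for every state [2,3]. This guarantee is lost when each observable may depend on earlier answers, because an analyst can then overfit the data [4].

Huang, Lewis, Huang, and Preskill proved a lower bound of $\Omega(\min\{\sqrt M,n^{1/3}\})$ copies for adaptive Pauli queries [5]. Wang, Liu, Wang, and Yin (WLWY) raised it to $\Omega(\sqrt{\min\{n,M\}})$ [6]. For arbitrary bounded observables, Chen, O'Donnell, Pelecanos, and Wright (COPW) gave the upper bound $O(\min\{\sqrt M,\sqrt n\log(M+n)\})$ [7]. For polynomially many queries, the worst case over all states is therefore known up to a logarithm.

The WLWY attack defeats $s$ copies by encrypting a fingerprinting code [8] with $d=O(s)$ users and $L=O(s^2)$ rounds. Its advance is to shorten each sample from order $dL$ to $d+L$ qubits. The state itself is still specified by a $d\times L$ key matrix, which has order $n^{3/2}$ bits. Could a better attack shorten the description of the state as well? If it could, states with only $O(n)$ parameters, such as the usual many-body states, might already require $\sqrt n$ copies.

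Existing upper bounds do not exclude this. They check a running prediction against the copies and pay the square root of the number of corrections [7,9,10]. For a family of $e^p$ states, discarding half of the candidates at each correction gives about $\sqrt p$ copies, which is no gain when $p\approx n$.

We prove that about $p^{1/3}$ copies suffice. For commuting states, two classical facts suggest this exponent. First, $t$ samples locate the distribution to relative entropy $p/t$ [11]. Second, private multiplicative weights started from such an estimate needs about $\sqrt{p/t}$ further samples [4,9]. Our contribution is the noncommuting case. There the copies cannot simply be converted into classical samples: single-copy measurements fixed in advance can require $\Omega(p)$ copies (Sec. S7). We keep the copies in quantum memories and show that the disturbance from consulting them can be outweighed by what they learn from being corrected.

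We use the minimax reduction to a known prior, which Refs. [2,3] applied to fixed lists. Our final checking stage is COPW's threshold test, and one step relies on the recovery inequality of Ref. [12]. Related classical work restricts the population to be dense in a known distribution [13], or uses a hierarchy of estimators and correctors [14].

*Prediction task*—A family $\mathcal C$ of states is public. A mechanism receives $N$ copies of an unknown $\rho\in\mathcal C$. In round $j$, an analyst submits a Hermitian operator $O_j$ with $\|O_j\|\le1$ and receives an answer $a_j$. The analyst may know $\rho$, the mechanism's description, and all earlier answers. The mechanism may use joint measurements, quantum memory, and unlimited computation. We require

$$
\Pr\bigl[\,|a_j-\operatorname{Tr}(O_j\rho)|\le\varepsilon\text{ for all }j\le M\,\bigr]\ge\tfrac23 \tag{1}
$$

for every $\rho\in\mathcal C$ and every analyst. Let $N^*(\mathcal C,M,\varepsilon)$ be the least sufficient $N$, and let $N^*_{\rm P}$ be the same quantity for Pauli queries only. Entropies are in nats.

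**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\mathcal C$ be a family of at most $e^p$ states on a finite-dimensional space, let $M\ge1$ and $0<\varepsilon\le1/2$, and put $\Lambda=\ln(2M/\varepsilon)$. Then*

$$
N^*(\mathcal C,M,\varepsilon)\le C\left[p^{1/3}\left(\frac{\Lambda}{\varepsilon}\right)^{8/3}+\frac{\Lambda^2}{\varepsilon^3}\right]. \tag{2}
$$

*The same bound holds with success probability $4/5$.*

The WLWY family has $p=O(s^3)$ and needs more than $s$ copies for $O(s^2)$ queries, so the exponent cannot be lowered. Conversely, any finite family that forces $\Omega(\sqrt n)$ copies at fixed accuracy with polynomially many queries has $p=\Omega(n^{3/2}/\log^8n)$. The key matrix of Ref. [6] is thus nearly as short as possible, whatever encoding and observables are used.

*A cascade of quantum memories*—Put $\delta=\varepsilon/6$. By Lemma 1 of the Supplemental Material, it is enough to solve the following Bayesian problem. A pair $\Omega$, consisting of a state $\rho\in\mathcal C$ and a deterministic analyst, is drawn from a known prior with finite support. The queries are effects $0\preceq E\preceq I$. With probability at least $9/10$, every estimate must be within $\delta$ of $\operatorname{Tr}(E\rho)$.

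Let $k$ be the least positive integer with $2^k\ge160M(k+1)^2/\delta^2$. For an integer $t\ge0$ to be chosen later, set

$$
\begin{gathered}
T=2^k,\qquad \gamma=\frac{\delta}{2(k+1)},\qquad J=\left\lceil\frac{k}{2\gamma^2}\right\rceil,\\
\alpha_*=\frac{1+p/(t+1)}{2\gamma^2},\qquad B=\lceil40(\alpha_*+1)\rceil .
\end{gathered} \tag{3}
$$

The mechanism forms $k$ *tiers* of $J$ *memories*. Each memory holds $t$ copies. A separate *verifier* holds $V=O(k\sqrt B/\delta^2)$ copies.

The *record* $R$ lists all queries, measurement outcomes, and answers so far. Every measurement below acts on one memory or on the verifier. Given $\Omega$ and $R$, these registers are therefore in a product state. Write $\sigma_W$ for the conditional state of memory $W$.

The basic operation is a *scan* of a pair $(F,b)$, where $F$ is an effect and $b$ is a number. A scan looks for evidence that $\mu=\operatorname{Tr}(F\rho)$ exceeds $b$. It visits the memories in a fixed order, from tier $1$ to tier $k$. At a memory $W$ of tier $i$, the mechanism computes

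$$
\Gamma=\mathbb E\bigl[(\mu-b-i\gamma)\,\sigma_W\bigm| R\bigr] \tag{4}
$$

from the current record. It measures $\{\Pi,I-\Pi\}$ on $W$, where $\Pi$ projects onto the strictly positive eigenspace of $\Gamma$. The outcome $\Pi$ is an *alarm* of tier $i$ and ends the scan. The other outcome is a *pass*.

If every memory passes, the verifier tests $(F,b)$ and also reports an alarm or a pass. The verifier *errs* if it raises an alarm when $\mu<b+\delta/2$, or passes when $\mu>b+\delta$. By Lemma 2, it errs with total probability at most $1/20$ in any run with at most $T$ tests and $B$ verifier alarms.

To answer a query $E$, the mechanism makes repeated *attempts*:

1. Set $b=\mathbb E[\operatorname{Tr}(E\rho)\mid R]$.
2. Scan $(E,b)$. If there is no alarm, scan $(I-E,1-b)$.
3. If neither scan raises an alarm, answer $b$. Otherwise begin a new attempt.

The mechanism gives up at the $B$th verifier alarm, or if it would need more than $T/2$ attempts in total.

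All probabilities and conditional expectations, including Eq. (4), refer to an experiment with a *referee*. The referee knows $\rho$ and halts the run at the verifier's first error. Its decisions are part of the record. The real mechanism acts as though the referee always says to continue, and acts arbitrarily on records of probability zero. A run that is never halted has the same probability in both experiments.

We count a correct verifier alarm as an alarm of tier $k+1$. At any point of a scan before it ends, and for every $i\le k+1$,

$$
\mathbb E\bigl[(\mu-b-i\gamma)\,\mathbf 1\{\text{the scan ends with an alarm of tier }i\}\bigm|R\bigr]\ge0. \tag{5}
$$

For $i\le k$, this follows from $\operatorname{Tr}(\Pi\Gamma)\ge0$ and the tower property. For $i=k+1$, it holds pointwise, since $(k+1)\gamma=\delta/2$.

A pass gives an operator inequality in the other direction. Immediately after a memory $W$ of tier $i$ passes, the updated state and record satisfy

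$$
\mathbb E\bigl[(\mu-b-i\gamma)\,\sigma_W\bigm|R\bigr]\preceq0, \tag{6}
$$

because the left side is a positive multiple of $(I-\Pi)\Gamma(I-\Pi)$.

*Derivation of the upper bound*—Let $\alpha_i$ be the expected number of alarms of tier at least $i$. We show that the excess of $\alpha_i$ over $\alpha_*$ is at least halved from one tier to the next.

Fix a memory $W$ of tier $i\le k$. Introduce a reference copy $Q$ of $\rho$, which is never touched, and define

$$
\Phi(R)=I(\Omega;Q\mid W)_R=S(Q\mid W)_R-\mathbb E[S(\rho)\mid R]\ \ge0. \tag{7}
$$

The subscript means that the joint state is conditioned on the record. The last expectation is a martingale, so only $S(Q\mid W)_R$ affects the expected change of $\Phi$. We need three facts about this potential.

First, its initial value is small. For copies $Q_1,\dots,Q_{t+1}$, the chain rule gives

$$
\sum_{m=0}^{t}I(\Omega;Q_{m+1}\mid Q_1\cdots Q_m)=I(\Omega;Q_1\cdots Q_{t+1})\le p. \tag{8}
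$$

The inequality holds because the copies depend on $\Omega$ only through $\rho$. The summands equal $S(Q_{m+1}\mid Q_1\cdots Q_m)-\mathbb E S(\rho)$, so they are nonincreasing by strong subadditivity and symmetry. Hence $\Phi\le p/(t+1)$ at the start.

Second, a measurement that rarely raises an alarm does little damage. If $W$ is measured with conditional alarm probability $\nu$, Lemma 3 bounds the expected increase of $\Phi$ by $\nu\ln T+1/T$. There are at most $T$ such measurements. Their total contribution is at most $\alpha_W\ln T+1$, where $\alpha_W$ is the expected number of alarms raised by $W$.

Third, an alarm from a higher tier lowers the potential. Over any stretch of the run in which $W$ is not measured, the record grows from $R$ to some $R'$, and

$$
\Phi(R)-\mathbb E[\Phi(R')\mid R]=I(R';Q\mid W)_R\ge0. \tag{9}
$$

Apply this to the stretch from a pass of $W$ to the end of that scan. Let $A$ indicate that the scan ends with an alarm of tier greater than $i$. Let $X$ be the bit obtained by measuring $\{F,I-F\}$ on $Q$, with $X=1$ for the outcome $F$. Put $u=b+i\gamma$.

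Equation (6) says that no event observed on $W$ can raise the conditional probability of $X=1$ above $u$. Equation (5) says that the event $A=1$ raises it to at least $u+\gamma$. These are the hypotheses of Lemma 4. Together with data processing, that lemma gives

$$
I(R';Q\mid W)_R\ge I(A;X\mid W)_R\ge2\gamma^2\Pr[A=1\mid R]. \tag{10}
$$

Every alarm above tier $i$ is preceded in its scan by a pass of $W$. Sum the expected changes over the run and use the nonnegativity of the final potential:

$$
2\gamma^2\alpha_{i+1}\le\frac{p}{t+1}+1+\alpha_W\ln T. \tag{11}
$$

Each memory gains from every higher alarm but is damaged only in proportion to its own alarms. The values $\alpha_W$ in tier $i$ sum to $\alpha_i-\alpha_{i+1}$, and $\ln T\le2\gamma^2J$. Averaging Eq. (11) over the tier therefore gives $\alpha_{i+1}\le\alpha_*+\alpha_i-\alpha_{i+1}$. Since $\alpha_1\le T=2^k$,

$$
\alpha_{i+1}\le\frac{\alpha_*+\alpha_i}{2},\qquad\text{and hence}\qquad \alpha_{k+1}\le\alpha_*+1. \tag{12}
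$$

By Markov's inequality, the verifier raises $B$ correct alarms with probability at most $1/40$. By Lemma 5, the limit on attempts is reached with probability at most $1/40$. The referee halts with probability at most $1/20$. In every other run, each answer has passed two correct verifier tests and is within $\delta$ of the mean.

The number of copies is

$$
kJt+V=O\!\left(\frac{\Lambda^4}{\varepsilon^2}\,t+\frac{\Lambda^2}{\varepsilon^3}\sqrt{1+\frac p{t+1}}\right), \tag{13}
$$

because $k=O(\Lambda)$. The choice $t=\lfloor(p/(\varepsilon^2\Lambda^4))^{1/3}\rfloor$ gives Eq. (2) and proves Theorem 1.

*Circuits and spin chains*—Fix the accuracy at $\varepsilon_0=10^{-3}$, as in Ref. [6]. The notation $\widetilde\Theta$ below hides powers of $\log(nM)$ in the upper bound only.

**Theorem 2.** *Let $n\ge3$ and $M\ge1$. For each of the following families of $n$-qubit states, both $N^*$ and $N^*_{\rm P}$ have the stated order at accuracy $\varepsilon_0$.*

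*(a) The states prepared from $|0^n\rangle$ by at most $G\ge1$ two-qubit gates, acting on arbitrary pairs, have copy complexity*

$$
\widetilde\Theta\bigl(\min\{\sqrt M,\sqrt n,G^{1/3}\}\bigr). \tag{14}
$$

*(b) For fixed $\chi\ge2$, the open-boundary matrix product states of bond dimension at most $\chi$ have copy complexity*

$$
\widetilde\Theta\bigl(\min\{\sqrt M,n^{1/3}\}\bigr). \tag{15}
$$

*(c) Let $3\ln n\le\beta\le n$. Equation (15) also holds for the states $e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, where $H$ is a sum of at most $n$ terms, each of norm at most one and supported within three consecutive qubits.*

The upper bounds follow from Theorem 1, applied to a fine net of each family, together with the COPW bounds.

For the lower bounds, we modify the WLWY state. Partition the $d$ users into groups. Give each group $g$ its own register of $|g|+L$ qubits, in the state

$$
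|\phi_g\rangle=\sqrt{1-\frac{|g|}{2d}}\;|0\rangle+\sum_{i\in g}\frac{e^{\mathrm i\varphi_i}}{\sqrt{2d}}\;|e_i,K_{i,*}\rangle. \tag{16}
$$

Here $e_i$ is the one-hot label of user $i$ within its group, and $K_{i,*}$ is that user's key row. For random phases, $N$ copies of $\bigotimes_g|\phi_g\rangle$ depend on the keys of at most $N/2$ users on average. The fingerprinting attack then applies.

With a single group, the state has $d+L$ qubits and needs $O(dL)$ gates. With one user per group, it has order $dL$ qubits, like the construction of Ref. [5]. It is then a product of unbalanced cat states and has bond dimension two. After dephasing and repetition of each label bit, it is close to a thermal state of a classical Ising chain. Sections S5 and S6 give the details.

Thus weak entanglement does not remove the polynomial cost of adaptivity. At polynomial query budgets, however, the full $\sqrt n$ cost appears only when the preparation uses nearly $n^{3/2}$ gates. Our mechanism is not computationally efficient, and we do not claim that the logarithms or the accuracy dependence in Eq. (2) are optimal. We also do not determine the dependence on a growing bond dimension. The hard chains have long-range correlations, so the lower bounds say nothing about constant-depth circuits.

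---

# Supplemental Material

Sections S1–S4 prove the five lemmas used for Theorem 1. Sections S5 and S6 prove Theorem 2. Section S7 shows why classical samples are insufficient.

## S1. Reduction to a known prior

**Lemma 1 (Minimax).** *If $N$ copies solve the Bayesian problem for every prior with finite support, then $N$ copies achieve Eq. (1) with $\varepsilon=6\delta$ and success probability $4/5$.*

*Proof.* Fix a finite set $\mathcal E$ of effects that is $\delta$-dense in operator norm. Consider the game in which queries lie in $\mathcal E$, answers lie in $\delta\mathbb Z\cap[0,1]$, and success means that all errors are at most $2\delta$. This game has finitely many pairs $\Omega$ of a state and a deterministic analyst. For every prior on these pairs, rounding the Bayesian mechanism's answers gives success probability at least $9/10$.

The vectors $(\Pr[\text{success}\mid\Omega])_\Omega$ achievable with $N$ copies form a convex set, because mechanisms can be mixed. By the minimax theorem, the supremum over mechanisms of the smallest coordinate is at least $9/10$. Some mechanism therefore succeeds with probability at least $4/5$ for every $\Omega$.

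Given a query $O$, submit to this mechanism an element of $\mathcal E$ nearest to $(I+O)/2$. Convert its answer $b$ to $2b-1$. On success, the error is at most $2(2\delta+\delta)=\varepsilon$. Any analyst, with its randomness fixed, induces a deterministic analyst in the finite game. ∎

## S2. The verifier

The test and the excitation-counting argument in this section are due to COPW [7]. We include a proof because we need an arbitrary alarm budget.

Set

$$
\xi=\delta/8,\qquad\lambda=\xi^{-1}\ln(40T),\qquad V=\lceil100\lambda\sqrt B/\xi\rceil. \tag{S1}
$$

To test $(F,b)$, let $\bar F=V^{-1}\sum_{m=1}^VF_m$, where $F_m$ acts on copy $m$, and put

$$
f(x)=\bigl(1+e^{-\lambda(x-b-3\delta/4)}\bigr)^{-1}.
$$

The Kraus operators are $Y_1=\sqrt{f(\bar F)}$ for an alarm and $Y_0=\sqrt{I-f(\bar F)}$ for a pass.

**Lemma 2 (Verifier).** *Fix $\rho$. Let the tests be chosen adaptively by any process that accesses the verifier only through its outcomes. Suppose that there are at most $T$ tests, where $T\ge2$, and that the run ends no later than the $B$th verifier alarm. Then the probability of an error is at most $1/20$.*

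*Proof.* Stop the run at the first error. Purify each copy to $|\psi\rangle$. Let $\Xi_m=I-|\psi\rangle\langle\psi|$ act on copy $m$, and let $\mathsf N=\sum_m\Xi_m$. Initially $\langle\mathsf N\rangle=0$.

We first bound the growth of $\mathsf N$. Since $Y_0^2+Y_1^2=I$,

$$
\sum_yY_y\Xi_mY_y-\Xi_m=-\tfrac12\sum_y[Y_y,[Y_y,\Xi_m]]. \tag{S2}
$$

The operator $\bar F-F_m/V$ commutes with $Y_y$ and $\Xi_m$. Restrict to one of its eigenspaces, with eigenvalue $x$.

The squared derivatives of $\sqrt f$ and $\sqrt{1-f}$ are both at most $\lambda^2f/4$. Also $f(x+1/V)\le ef(x)$, since $\lambda\le V$. On the eigenspace, $Y_y$ is therefore a scalar plus an operator $\Delta_y$ with

$$
\|\Delta_y\|^2\le\frac{e\lambda^2f(x)}{4V^2}.
$$

The scalar drops out of the commutators. The norm of Eq. (S2) is thus at most $2\sum_y\|\Delta_y\|^2\le e\lambda^2f(x)/V^2$. Using $f(x)I\preceq f(\bar F)$ on the eigenspace and summing over $m$ gives

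$$
\sum_yY_y\mathsf NY_y-\mathsf N\preceq\frac{e\lambda^2}{V}f(\bar F). \tag{S3}
$$

The expectation of $f(\bar F)$ is the alarm probability. Hence the expected final value of $\mathsf N$ is at most $e\lambda^2B/V$.

Next we bound deviations of $\bar F$ in terms of $\mathsf N$. On one copy, write $F-\mu I=Z+Z^\dagger+Z_0$, where $Z=(I-\Xi)(F-\mu I)\Xi$ and $Z_0=\Xi(F-\mu I)\Xi$. For a unit vector $v$, the sums of $Z$ and of $Z_0$ over the copies each map $v$ to a vector of norm at most

$$
\sum_m\|\Xi_mv\|\le\sqrt{V\langle\mathsf N\rangle_v}.
$$

Operators on different copies commute, and $\|[Z,Z^\dagger]\|\le1$. Therefore $\|\sum_mZ_m^\dagger v\|^2\le\|\sum_mZ_mv\|^2+V$. The triangle inequality now gives

$$
(\bar F-\mu I)^2\preceq\frac9V(\mathsf N+I). \tag{S4}
$$

Finally, consider a branch that ends in an error. Split its final state using the spectral projector of the last test onto $|\bar F-\mu|<\xi$. This projector commutes with that test's Kraus operators. On its range, the erroneous outcome has probability at most $e^{-\lambda\xi}$, so these parts contribute at most $Te^{-\lambda\xi}$ in total.

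By Eq. (S4), the complementary projector is at most $9(\mathsf N+I)/(V\xi^2)$. Summing over the branches gives

$$
\Pr[\text{error}]\le Te^{-\lambda\xi}+\frac{9}{V\xi^2}\left(1+\frac{e\lambda^2B}{V}\right)
\le\frac1{40}+\frac{9}{100\ln80}+\frac{9e}{10^4}<\frac1{20}.\qquad∎
$$

In the cascade, we apply this lemma conditionally on $\Omega$. The memories are then independent of the verifier and belong to the process that chooses the tests.

## S3. Damage and information gain

**Lemma 3 (Damage).** *Measure a projector on the system $W$ of a state $\omega_{QW}$, and record the outcome $Y$. If the projector has probability $\nu$, then for every $T\ge1$,*

$$
S(Q\mid WY)_{\rm after}-S(Q\mid W)_{\rm before}\le\nu\ln T+\frac1T. \tag{S5}
$$

*Proof.* Let $\mathcal P$ be the corresponding pinching map and $h$ the binary entropy. The two outcomes leave $W$ in orthogonal subspaces, so

$$
S(Q\mid WY)_{\rm after}=S(\mathcal P\omega_{QW})-S(\mathcal P\omega_W).
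$$

Pinching does not decrease entropy, so $S(\mathcal P\omega_W)\ge S(\omega_W)$.

The pinching is implemented by an isometry that writes the outcome into an environment, whose entropy is then $h(\nu)$. The Araki–Lieb inequality gives $S(\mathcal P\omega_{QW})\le S(\omega_{QW})+h(\nu)$. The left side of Eq. (S5) is therefore at most

$$
h(\nu)\le\nu\ln\frac e\nu=\nu\ln T+\nu\ln\frac{e}{\nu T}.
$$

The last term has maximum $1/T$, attained at $\nu=1/T$. ∎

We next use Theorem 1 of Ref. [12]. It states that for every finite-dimensional state $\omega_{AXW}$ there is a channel $\mathcal R:W\to AW$ with

$$
I(A;X\mid W)_\omega\ge D_{\mathbb M}\bigl(\omega_{AXW}\,\big\|\,(\mathcal R\otimes\mathrm{id}_X)(\omega_{XW})\bigr). \tag{S6}
$$

Here $D_{\mathbb M}$ is the largest classical relative entropy obtainable by applying the same measurement to both states.

**Lemma 4 (Information gain).** *Let $A$ and $X$ be classical bits, and let $\omega_x$ be the unnormalized state of a quantum system $W$ on the event $X=x$. Suppose that $\gamma>0$ and*

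$$
\omega_1\preceq u(\omega_0+\omega_1),\qquad \Pr[X=1,A=1]\ge(u+\gamma)\Pr[A=1]. \tag{S7}
$$

*Then $I(A;X\mid W)\ge2\gamma^2\Pr[A=1]$.*

*Proof.* Assume $\Pr[A=1]>0$. In Eq. (S6), measure $A$ and $X$ in the computational basis. The first state gives their true law $P$. The second gives a law $\widehat P(a,x)=\operatorname{Tr}(G_a\omega_x)$, for some POVM $\{G_0,G_1\}$ on $W$. The relative entropy is finite by Eq. (S6), so $\widehat P(A=1)>0$.

The operator inequality in Eq. (S7) gives $\widehat P(X=1\mid A=1)\le u$, whereas $P(X=1\mid A=1)\ge u+\gamma$. The chain rule and Pinsker's inequality yield

$$
D(P\|\widehat P)\ge P(A=1)\,D\bigl(P_{X\mid A=1}\big\|\widehat P_{X\mid A=1}\bigr)\ge2\gamma^2P(A=1).\qquad∎
$$

In the application, $X$ has mean $\mu$ and is independent of the run given $\Omega$. Thus

$$
\omega_1=\mathbb E[\mu\sigma_W\mid R],\qquad \omega_0+\omega_1=\mathbb E[\sigma_W\mid R],\qquad \Pr[X=1,A=1\mid R]=\mathbb E[\mu A\mid R].
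$$

The first hypothesis in Eq. (S7) is Eq. (6). The second follows by summing Eq. (5) over the higher tiers.

## S4. The number of attempts

**Lemma 5 (Termination).** *In the refereed experiment, the mechanism makes $T/2$ attempts with probability at most $1/40$.*

*Proof.* Condition on the record at the arrival of a query $E$, and put $\mu_E=\operatorname{Tr}(E\rho)$. Its posterior means before and after successive attempts form a martingale in $[0,1]$. The expected squared increments therefore sum to at most $1/4$.

Consider one attempt, with initial record $R$, initial posterior mean $b$, and final posterior mean $b'$. Let $A_+$ and $A_-$ be the disjoint events that its first or second scan ends with an alarm of some tier. Both are determined by the final record of the attempt. Equation (5) gives

$$
\pm\,\mathbb E[(b'-b)\mathbf 1_{A_\pm}\mid R]=\pm\,\mathbb E[(\mu_E-b)\mathbf 1_{A_\pm}\mid R]\ge\gamma\Pr[A_\pm\mid R].
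$$

Jensen's inequality on each event implies

$$
\mathbb E[(b'-b)^2\mid R]\ge\gamma^2\Pr[A_+\cup A_-\mid R].
$$

Each query therefore has at most $1/(4\gamma^2)$ such attempts in expectation. At most one further attempt ends with an answer or a halt by the referee. The expected total is at most $M+M/(4\gamma^2)\le M/(2\gamma^2)$. The choice of $k$ gives $T\ge40M/\gamma^2$, and Markov's inequality finishes the proof. ∎

## S5. Fingerprinting with pure and product states

We use the Steinke–Ullman code [8], with the parameters derived in Sec. S2 of Ref. [6]. There is a constant $C_F$ such that, for each integer $s\ge10$, there is a code with $d=2000s$ users and $L\le C_Fs^2$ rounds that has the following guarantee.

A coalition of $s$ users is chosen independently of the code's randomness. In round $j$, the code generates a column $c^j\in\{0,1\}^d$ and reveals to the coalition the bits of its unaccused members. It receives one response bit and may then accuse further users. For every coalition strategy, the event

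$$
\mathcal B=\{\text{every response equals some entry of its column}\}\ \cup\ \{\text{more than }(d-s)/2000\text{ nonmembers are accused}\}
$$

has probability less than $1/3$.

Fix a partition of the users, and let $|\psi_{K,\varphi}\rangle=\bigotimes_g|\phi_g\rangle$ as in Eq. (16). The analyst runs the code and masks its columns as in Ref. [6]. It sets $q_i^j=c_i^j$ for unaccused users and $q_i^j=0$ for accused users. With $u_i^j=q_i^j\oplus K_{ij}$, it submits

$$
P_j=\bigotimes_gZ^{\left((u^j_i)_{i\in g},\;e_j\right)}, \tag{S8}
$$

where $Z^v$ applies $Z$ at the positions where $v$ is one. The factor for group $g$ has eigenvalue $1$ on $|0\rangle$ and $(-1)^{q_i^j}$ on $|e_i,K_{i,*}\rangle$. Hence

$$
\langle P_j\rangle=\prod_g\Bigl(1-\frac1d\sum_{i\in g}q_i^j\Bigr). \tag{S9}
$$

The analyst returns the response $\mathbf 1\{a_j<0.7\}$ to the code.

**Lemma 6 (Attack).** *For every partition and every mechanism with $N\le s/2$ copies, there are $K$ and $\varphi$ for which all $L$ answers are accurate to $1/4$ with probability less than $7/12$. The same holds for the states dephased in the computational basis.*

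*Proof.* Choose $K$ and the phases independently and uniformly. Let $w$ range over assignments that give each pair of a copy and a group either no user or one user of that group. Let $m_i(w)$ count the appearances of user $i$. Then

$$
|\psi_{K,\varphi}\rangle^{\otimes N}=\sum_w\sqrt{\pi(w)}\;e^{\mathrm i\sum_im_i(w)\varphi_i}\,|x_K(w)\rangle. \tag{S10}
$$

The distribution $\pi$ does not depend on $K$. The basis strings $x_K(w)$ are distinct, and each involves only the key rows with $m_i(w)>0$.

Neither the analyst nor the means depend on the phases, so we may average the input over them. The result is a mixture over occupation vectors $m$, with weights independent of $K$. The component with occupation $m$ depends only on the key rows in $\mathcal S=\{i:m_i>0\}$. The dephased input has the same property. Since $\mathbb E\sum_im_i=N/2\le s/4$, we have $\Pr[|\mathcal S|>s]\le1/4$.

Condition on an $m$ with $|\mathcal S|\le s$, and pad $\mathcal S$ to a coalition of size $s$. This coalition can reproduce the interaction. It draws the key rows in $\mathcal S$ and simulates the mechanism on the corresponding input. For $i\in\mathcal S$, it computes $u_i^j$ from the key and the code bit, or from the key alone if $i$ is accused. For $i\notin\mathcal S$, it uses a fresh fair bit.

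In the real attack, the bits $K_{ij}$ with $i\notin\mathcal S$ are independent of the input, the code's randomness, and all earlier rounds. The corresponding $u_i^j$ are therefore also fresh fair bits. By induction, the columns, responses, and accusations have the same joint law in both experiments. Thus $\Pr[\mathcal B\mid m]<1/3$ in the real attack.

It remains to show that accuracy implies $\mathcal B$. Suppose that at most $(d-s)/2000$ nonmembers are accused. Then at most $d/1000$ users are accused in total. By Eq. (S9), an all-zero column has mean $1$, and an all-one column has mean at most $e^{-0.999}<0.37$. An answer accurate to $1/4$ gives the matching response in both cases. A mixed column admits either response.

The average success probability is therefore less than $1/4+1/3=7/12$. Some fixed $K$ and $\varphi$ satisfy the same bound. ∎

## S6. Nets, dimension fitting, and proof of Theorem 2

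Since $N^*_{\rm P}\le N^*$, it suffices to bound $N^*$ from above and $N^*_{\rm P}$ from below.

### S6.1. Upper bounds

At fixed accuracy, Theorems 1.3 and 1.2 of Ref. [7] give $N^*=O(\sqrt M)$ and $N^*=O(\sqrt n\log(M+n))$ for all $n$-qubit states. Only the cube-root terms remain. In part (a), we may assume $G\le n^{3/2}$.

Suppose that, for each $0<\eta<1$, the family has a trace-norm $\eta$-net of log-size at most $\kappa\ln(2n/\eta)$, where $\kappa\ge1$. Take $\eta=c/(\kappa nM)$ for a small constant $c$. Apply Theorem 1 to the net, with accuracy $\varepsilon_0/2$ and success probability $4/5$. This uses

$$
N=O\!\left([\kappa\ln(2n/\eta)]^{1/3}\log^{8/3}(M+1)\right)
$$

copies. For small enough $c$, we have $N\eta\le1/10$ and $\eta\le\varepsilon_0/2$.

Fix the analyst's strategy and replace the true state by its nearest net point. Every mean changes by at most $\eta$, and the transcript law changes by at most $N\eta$ in total variation. The mechanism therefore satisfies Eq. (1) on the whole family. It remains to bound $\kappa$.

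For circuits, specify the position of each gate and approximate it to $\eta/(2G)$ in operator norm. The errors add, so $\kappa=O(G)$.

A matrix product state in canonical form is a composition of $n$ isometries, each of size at most $2\chi\times\chi$. Approximating each by an isometry within $\eta/(2n)$ gives $\kappa=O(n\chi^2)$.

For thermal states $\rho,\rho'$ of Hamiltonians $H,H'$, Pinsker's inequality gives

$$
\|\rho-\rho'\|_1^2\le D(\rho\|\rho')+D(\rho'\|\rho)=\beta\operatorname{Tr}[(\rho-\rho')(H'-H)].
$$

Hence $\|\rho-\rho'\|_1\le\beta\|H-H'\|$. The Hamiltonian has $O(n)$ Pauli coefficients, each in $[-n,n]$, and $\beta\le n$. Rounding the coefficients gives $\kappa=O(n)$.

### S6.2. Lower bounds

In each part, let $s$ be the integer part of a sufficiently small constant times the claimed rate. If $s<10$, it is enough to show that one copy is necessary. Each family contains two states whose means of $Z_1$ differ by more than $2\varepsilon_0$, and a zero-copy mechanism cannot succeed on both. Assume from now on that $s\ge10$. We have $L\le M$, and we fill the unused rounds with identity queries.

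*Circuits.* Use one group. Its label register has a vacuum component and $d$ one-hot components. One single-qubit gate and $d-1$ two-qubit rotations prepare it, including the phases. Then apply a CNOT from label qubit $i$ to key qubit $j$ whenever $K_{ij}=1$.

This uses $d+L=O(s^2)$ qubits and at most $d+dL=O(s^3)$ gates, so both budgets suffice. Leave the other qubits in $|0\rangle$. Lemma 6 gives $N^*_{\rm P}>s/2$.

*Matrix product states.* Use one user per group and place the registers consecutively, padding with $|0\rangle$. They occupy $d(L+1)=O(s^3)$ qubits. Each register is a superposition of two basis states, so the Schmidt rank across every cut is at most two. Lemma 6 again gives $N^*_{\rm P}>s/2$.

*Thermal states.* Give user $i$ consecutive qubits with bit values $y_1,z_1,\dots,y_L,z_L$, and the diagonal Hamiltonian

$$
H_i=\frac{\ln(2d-1)}{\beta}\,y_1+\sum_{j<L}\mathbf 1\{y_j\ne y_{j+1}\}+\sum_{j\le L}\mathbf 1\{z_j\ne K_{ij}y_j\}. \tag{S11}
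$$

The sum $H=\sum_iH_i$ occupies $2dL\le n$ qubits and has $2dL$ terms. Each term has norm at most one and lies within three consecutive qubits.

In the thermal distribution, the bits $y_1$, $y_j\oplus y_{j+1}$, and $z_j\oplus K_{ij}y_j$ are independent. The first equals one with probability $1/(2d)$. Each of the others equals one with probability at most $e^{-\beta}\le n^{-3}$.

The thermal state is therefore within total variation $n^{-2}$ of the state in which all these other bits vanish. That state is the dephased state with one user per group, with each label bit repeated $L$ times and the unused qubits maximally mixed. The repetition and padding do not depend on $K$, so Lemma 6 applies to it, with $y_1$ as the label qubit.

Passing to the thermal state changes each mean by at most $2n^{-2}$, and $\varepsilon_0+2n^{-2}\le1/4$. For $N\le s/2$, it changes the transcript law by at most $1/n$. Since $n\ge2d\ge40000$, the success probability for some key is less than $7/12+1/n<2/3$. This completes the proof of Theorem 2. ∎

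## S7. Comparison with classical samples

The following observation is an instance of information locking [16]. It shows that Theorem 1 cannot be obtained by fixing single-copy measurements and then applying a classical mechanism.

**Proposition 1.** *There are families of $n$-qubit states with $\ln|\mathcal C|=\Theta(n)$ that have the following property. Suppose a mechanism measures each copy separately, with POVMs chosen independently of all outcomes and queries, and keeps only the outcomes. Then it needs at least $2n/3-1$ copies to answer $n$ Pauli queries to accuracy $1/2$.*

*Proof.* Let $D=2^n$. There are $D+1$ mutually unbiased bases, each the joint eigenbasis of $n$ independent commuting Pauli operators, whose vectors form a 2-design [15]. Let $\mathcal C$ consist of these $D(D+1)$ states, and draw $\rho$ uniformly.

For a POVM element $G_y$, the design property gives $\mathbb E\operatorname{Tr}(G_y\rho)=\operatorname{Tr}G_y/D$ and $\mathbb E[\operatorname{Tr}(G_y\rho)^2]\le2(\operatorname{Tr}G_y/D)^2$. By Jensen's inequality, one outcome carries information at most

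$$
\ln\sum_y\frac{\mathbb E[\operatorname{Tr}(G_y\rho)^2]}{\mathbb E\operatorname{Tr}(G_y\rho)}\le\ln2
$$

about $\rho$. Given $\rho$ and the mechanism's randomness, the outcomes are independent. Together they carry at most $N$ bits about $\rho$. By the chain rule, they carry at most $N$ bits about its index within the basis, even when the basis is known.

The analyst queries the $n$ Pauli operators that define the correct basis. Accurate answers determine this uniform $n$-bit index. Fano's inequality gives $N\ge2n/3-1$. ∎
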